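# The least excess of non-probabilistic odds for arbitrary model classes under Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Judd proposed that a forecaster should quote odds whose total exceeds one by the least amount that leaves an informed bettor no expected profit. We determine this amount for a bettor with linear utility, when past and future observations measure an unknown vector in independent standard Gaussian noise and the vector lies in an arbitrary known set. Up to universal constants in the value and the sample size, the logarithm of the least total is the offset Gaussian complexity of the set. For convex sets the ratio lies asymptotically between 1 and 4, and both constants are optimal.

We also show that, in regular parametric models with asymptotically normal posteriors, Judd's excess is an optimal transport value divided by $\sqrt n$. For indirect linear Gaussian observations of a symmetric convex class, odds built on a linear estimate are optimal within a logarithm of the dimension whenever a small excess is attainable. Finally, under Gaussian noise we find the order of the least excess when the model may be arbitrarily wrong about the mean.

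## 1 Introduction

Consider a forecaster who quotes odds on tonight's temperatures at $d$ stations. A client, who knows the true distribution, may back any joint event. Ordinary probabilities would give this client an expected profit, so the forecaster must add a margin. How small can the margin be?

Judd (2015) proposed the least such margin, or *excess*, as a measure of a forecaster's uncertainty about the model. He computed it for two binary forecasting problems with given priors. In his frequency model it decays like $1/n$ against a client with logarithmic utility. Against a client with linear utility he found numerically that it decays like $c/\sqrt n$. He left imperfect model classes as a gap in the theory.

The logarithmic game is prediction under Kullback–Leibler loss, for which there is a general theory based on metric entropy (Yang and Barron, 1999). We know of no corresponding theory for the linear game. That game is the more demanding one: by Jensen's inequality, odds that offer nothing to a client with linear utility offer nothing to any risk-averse client.

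Section 2 solves the linear game, up to constants, for every model class under Gaussian noise. Section 3 gives examples and identifies Judd's constant $c$. Section 4 treats indirect observations, as arise in forecasting at a lead time. Section 5 treats models that cannot be trusted.

### 1.1 Safe odds

The outcome $Y$ has density $p_\theta$ with respect to a measure $\nu$, where $\theta$ belongs to a model class $K$. After seeing data $D$, the Forecaster quotes *odds* $q(y\mid D)>0$, with finite *total* $s=\int q\,d\nu\ge1$. A unit stake spread with density $b$ returns $b(Y)/q(Y\mid D)$. The best expected return of a Client who knows $\theta$ is therefore

$$\rho(\theta,D)=\operatorname*{ess\,sup}_y\frac{p_\theta(y)}{q(y\mid D)}.$$

Judd's average pay-out is $\rho-1$. We call the odds *safe on $K$* if $E_\theta\,\rho(\theta,D)\le1$ for every $\theta\in K$.

When $D$ consists of $n$ independent past outcomes, let $\alpha_n(K)$ be the infimum of $\log s$ over safe odds with constant total. For small values this is essentially the least excess $s-1$.

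### 1.2 The main result

Let each outcome be $\theta$ plus standard Gaussian noise, with $K$ a nonempty subset of $\mathbb R^d$ or of $\ell^2$. Write $Z$ for a standard Gaussian vector. The *offset Gaussian complexity* of $K$ is

$$\Omega(\lambda)=\sup_{\theta_0\in K}E\sup_{\theta\in K}\Big\{\langle Z,\theta-\theta_0\rangle-\lambda|\theta-\theta_0|^2\Big\}.$$

It takes values in $[0,\infty]$ and is nonincreasing in $\lambda$.

**Theorem 1.** *Under standard Gaussian noise the following hold.*

*(a) For every class $K$ and every $n\ge1$,*
$$\Omega\big(\sqrt n+\tfrac12\big)\le\alpha_n(K)\le\sqrt2\;\Omega\big(\sqrt n/9\big).$$
*Moreover, $\lim_{n\to\infty}\alpha_n(K)=\lim_{\lambda\to\infty}\Omega(\lambda)$.*

*(b) If $K$ is convex, then*
$$\frac{\Omega(\sqrt n)}{1+n^{-1/2}}\le\alpha_n(K)\le4\,(1+n^{-1/2})^2\,\Omega(\sqrt n).$$
*Neither of the limiting constants 1 and 4 can be improved.*

*Writing $L$ for the likelihood, the displayed upper bounds are achieved, when finite, by odds of the form*
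$$q(y\mid D)\ \propto\ \sup_{\theta\in K}\,p_\theta(y)\,L(\theta)^{1/(1+\sqrt n)}.$$

### 1.3 Earlier work

With no data, the least total is the integral of Shtarkov (1987). Mourtada (2023) characterised it for Gaussian classes. Bondaschi and Gastpar (2026) study conditional Rényi regrets after a training sample.

Local and offset complexities are familiar upper bounds for learning under squared error (Bartlett et al., 2005; Liang et al., 2015). Grünwald and Mehta (2019) connect such bounds with Shtarkov integrals. Offset suprema also appear in the width identities of Pathak and Zhivotovskiy (2026) and Zadik (2026). They do not in general give the minimax rate for squared error, which for bounded convex classes is determined by local entropy (Neykov, 2023). Theorem 1 shows that they do give the minimax rate for odds.

The odds in Theorem 1 are a tempered profile predictive likelihood (Mathiasen, 1979). Their construction is also close to the e-posterior of Grünwald (2023). Other borrowed ideas are credited where they are used.

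## 2 Computation of the least excess

### 2.1 The game

Let $\gamma$ be the standard Gaussian measure, and $\phi$ its density in finite dimension. For $K\subset\ell^2$ we take $\nu=\gamma$ on $\mathbb R^{\mathbb N}$ and $p_\theta(y)=\exp(\langle\theta,y\rangle-|\theta|^2/2)$. Suprema are then taken over a countable dense subset of $K$. Adding any one point of $K$ to this subset changes them only on a null set.

We will need to evaluate the odds at outcomes that depend on $\theta$. Suppose $K$ lies in a Euclidean space and $p_\theta(y)$ is continuous in $\theta$. Then, for each $D$ and outside a single null set of outcomes,

$$p_\theta(y)\le\rho(\theta,D)\,q(y\mid D)\quad\text{for all }\theta\in K.\tag{1}$$

Indeed, for each rational ball $O$ meeting $K$, we have $\inf_{O\cap K}p_\theta\le q\,\inf_{O\cap K}\rho$ almost everywhere. Shrinking $O$ to $\theta$ gives (1).

Both players will use the transport inequality of Talagrand (1996). For every probability measure $\mu$ on $\mathbb R^d$,

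$$W_2^2(\mu,\gamma)\le2\,\mathrm{KL}(\mu\|\gamma),\tag{2}$$

where $W_2^2$ is the least mean squared distance over couplings.

A known consequence (see Vitale, 1996; Bobkov and Götze, 1999) is that, for countably many vectors $u$ and numbers $a_u$,

$$\log E\exp\sup_u\big\{\langle u,Z\rangle-\tfrac12|u|^2+a_u\big\}\le E\sup_u\big\{\langle u,Z\rangle+a_u\big\}.\tag{3}$$

To check this for a finite family, call the two suprema $f$ and $g$. Then $f(z)\le g(z')+|z-z'|^2/2$. With $\mu\propto e^f\gamma$, inequality (2) gives
$$\log E e^{f(Z)}=\int f\,d\mu-\mathrm{KL}(\mu\|\gamma)\le Eg(Z).$$
Monotone convergence gives the general case.

### 2.2 Client strategy

The Client needs a target outcome that is correlated with the parameter but independent of the data. Inequality (2) measures the cost of arranging this.

**Lemma.** *Let the outcome have law $N(m(\theta),I_d)$, where $d<\infty$ and $m$ is a continuous function of a Euclidean parameter. Let $q$ be any odds. Let $(X,D,G)$ be any random triple with $X\in K$ and $G\in\mathbb R^d$. For a function $m_0$ of the data, put*
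$$u=m(X)-m_0(D),\qquad V=E|u|^2,\qquad H=E\,\mathrm{KL}\big(\mathrm{law}(G\mid D)\,\|\,\gamma\big).$$
*If $V$ and $H$ are finite, then*
$$E\log\big(\rho(X,D)\,s\big)\ge E\langle u,G\rangle-\sqrt{2HV}-V/2.\tag{4}$$

*Proof.* Apply (2) conditionally on $D$. On an enlarged probability space this gives a standard Gaussian $Z'$, independent of $D$, with $E|G-Z'|^2\le2H$.

Put $y=m_0(D)+Z'$ and $R=q(y\mid D)/(s\,\phi(Z'))$. Then $ER=1$, so $E\log R\le0$. By (1), almost surely
$$\rho\,s\,R\ge\frac{\phi(Z'-u)}{\phi(Z')}=\exp\big(\langle u,Z'\rangle-|u|^2/2\big).$$
Take logarithms and expectations. Cauchy–Schwarz gives $E\langle u,Z'\rangle\ge E\langle u,G\rangle-\sqrt{2HV}$. ∎

If the odds are safe and $D$ is generated from $X$, then $E\log\rho\le0$. In that case (4) is a lower bound for $E\log s$.

We now prove the lower bound in Theorem 1(a). Fix $\theta_0\in K$ and a finite set $F\subset K$ containing it. Integrate the odds over the directions orthogonal to the span of $F$. This preserves their total and does not increase $\rho$ on $F$, so we may assume that the outcome has finite dimension.

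Draw a standard Gaussian $G$, and let $X\in F$ maximise
$$\langle G,\theta-\theta_0\rangle-(\sqrt n+\tfrac12)|\theta-\theta_0|^2.$$
Generate $D$ from $X$ with fresh noise, and take $m_0=\theta_0$. By data processing for mutual information,
$$H=I(G;D)\le I(X;D)\le nE\,\mathrm{KL}(p_X\|p_{\theta_0})=nV/2.$$
Hence (4) gives
$$\log s\ge E\langle G,u\rangle-(\sqrt n+\tfrac12)E|u|^2.$$
Increase $F$ to a dense subset and take the supremum over $\theta_0$. The result is $\alpha_n\ge\Omega(\sqrt n+\frac12)$.

We record one more consequence of the lemma. For the prior $N(0,\varepsilon I_d/n)$, the posterior has covariance $\tau^2I_d$, where $\tau^2=\varepsilon/(n(1+\varepsilon))$. Let $D$ have any law, and draw $X$ from this posterior. Take $m_0$ to be the posterior mean and $G=u/\tau$. Then $H=0$, and

$$E\log(\rho s)\ge d\,(\tau-\tau^2/2).\tag{5}$$

### 2.3 Forecaster strategy

For $0<t<\sqrt n$, let $r(\cdot\mid D)$ be the probability density proportional to
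$$\sup_{\theta\in K}p_\theta(y)L(\theta)^{t/\sqrt n}.$$
Suppose the truth is $\theta_0$. The supremum is at least its value at $\theta_0$, so
$$\operatorname*{ess\,sup}_y\frac{p_{\theta_0}(y)}{r(y\mid D)}\le\int\sup_\theta p_\theta(y)\left(\frac{L(\theta)}{L(\theta_0)}\right)^{t/\sqrt n}d\nu(y).\tag{6}$$

Write $u=\theta-\theta_0$. Then $\log(L(\theta)/L(\theta_0))=\sqrt n\langle u,\xi\rangle-n|u|^2/2$, with $\xi$ standard Gaussian. The expectation of the right side of (6) is therefore
$$E\exp\sup_u\Big\{\langle u,Z+t\xi\rangle-\tfrac12(1+t\sqrt n)|u|^2\Big\},$$
where $Z$ is independent of $\xi$.

Put $\sigma=\sqrt{1+t^2}$, so that $Z+t\xi$ has the law of $\sigma Z$. Applying (3) to the vectors $\sigma u$ bounds the logarithm of this expectation by
$$a=\sigma\,\Omega\!\left(\frac{t(\sqrt n-t)}{2\sigma}\right).\tag{7}$$
If $a$ is finite, then $r$ is almost surely well defined and $e^ar$ is safe. Thus $\alpha_n\le a$.

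Choose $t=\sqrt n/(1+\sqrt n)$, which lies in $[\frac12,1)$. Then $\sigma\le\sqrt2$, and the argument of $\Omega$ in (7) is
$$\lambda'=\frac{t^2\sqrt n}{2\sigma}\ge\frac{\sqrt n}9.$$
This proves the upper bound in (a). For the limit statement, fix $t$ in (7), let $n\to\infty$, and then let $t\to0$. The lower bound has the same limit.

These arguments also apply to Judd's Bayesian odds, which minimise the total subject to $E(\rho\mid D)\le1$. The lower bound used safety only on average over a finite prior. Conversely, multiplying safe odds by $E(\rho\mid D)$ meets Judd's constraint without increasing the expected total. So the bounds of Theorem 1 also hold for the supremum, over priors on $K$, of the expected log total of Judd's odds.

### 2.4 Convex classes

Rescaling gives
$$\lambda\Omega(\lambda)=\sup_{\theta_0}E\sup_{v\in\lambda(K-\theta_0)}\big\{\langle Z,v\rangle-|v|^2\big\}.$$
For convex $K$ the sets $\lambda(K-\theta_0)$ increase with $\lambda$, so $\lambda\Omega(\lambda)$ is nondecreasing. The lower bound in (b) now follows from (a). For the upper bound,
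$$\sigma\Omega(\lambda')\le\frac{\sigma\sqrt n}{\lambda'}\Omega(\sqrt n)=2(1+t^{-2})\,\Omega(\sqrt n)\le4(1+n^{-1/2})^2\,\Omega(\sqrt n).$$

To attain the constant 4, take $K=\mathbb R^d$. Here $\Omega(\lambda)=d/(4\lambda)$. Letting $\varepsilon\to\infty$ in (5) gives $\alpha_n\ge d/\sqrt n-d/(2n)$.

To attain the constant 1, let $K\subset\ell^2$ be the convex hull of $0$ and the vectors $e_j/\sqrt{2\log j}$, $j\ge2$. The variables $Z_j/\sqrt{2\log j}$ have an integrable supremum and almost sure upper limit 1. Hence $\Omega$ is bounded and at least 1. By (a), $\alpha_n/\Omega(\sqrt n)\to1$. This completes the proof of Theorem 1. ∎

### 2.5 Other noise distributions

The same Gaussian complexity governs a wider family of noises.

**Corollary.** *Let $K\subset\mathbb R^d$, and let the noise have density $e^{-U}$, where $U$ is twice continuously differentiable and $a^2I\preceq\nabla^2U\preceq I$ for some $0<a\le1$. For $n\ge16/a^4$,*
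$$a\,\Omega(2\sqrt n)\le\alpha_n(K)\le\sqrt2\,\Omega(a^2\sqrt n/6).$$

*Proof.* Let $\eta$ be the noise and $S=\nabla U(\eta)$. Taylor's theorem gives
$$\langle u,S\rangle-\tfrac12|u|^2\le U(\eta)-U(\eta-u)\le\langle u,S\rangle-\tfrac12a^2|u|^2.\tag{8}$$
For smooth convex $f$ with bounded Hessian, and $Z$ independent of $\eta$, integration by parts gives
$$\frac d{dt}Ef\big(\sqrt t\,S+\sqrt{1-t}\,bZ\big)=\tfrac12E\operatorname{tr}\big[(\nabla^2U(\eta)-b^2I)\nabla^2f\big].$$
Take $b=a$ and $b=1$. By approximation, $Ef(aZ)\le Ef(S)\le Ef(Z)$ for every convex $f$.

By the theorem of Strassen (1965), the first inequality provides a coupling with $E(S\mid Z')=aZ'$. In the proof of the lemma, generate $\eta$ from $Z'$ by this coupling, using fresh randomness, and evaluate the odds at $\theta_0+\eta$. We still have $\mathrm{KL}(p_X\|p_{\theta_0})\le|u|^2/2$. So (8) gives
$$\log s\ge aE\langle u,G\rangle-(a\sqrt n+\tfrac12)V\ge a\big(E\langle u,G\rangle-2\sqrt n\,V\big).$$
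Choosing $X$ as before, now with penalty $2\sqrt n$, proves the lower bound.

For the upper bound use (6) with $t=1$, and then (8). The resulting integrand is convex in each of the $n+1$ independent copies of $S$, so we may replace them by standard Gaussians. By (3), the logarithm of the expectation is at most
$$E\sup_u\big\{\sqrt2\langle u,Z\rangle-(a^2\sqrt n/2-1)|u|^2\big\}.$$
Finally, $a^2\sqrt n/2-1\ge a^2\sqrt n/4$ and $4\sqrt2<6$. ∎

## 3 Examples of the least excess

### 3.1 Smooth fields with linear utility

Suppose $K$ contains a $k$-dimensional ball of radius $\Delta$, and $\lambda\Delta\le\frac32\sqrt k$. Take $\theta_0$ at its centre and $u=\Delta Z/(4|Z|)$, with $Z$ standard Gaussian in the directions of the ball. Since $E|Z|\ge\sqrt{2k/\pi}$,
$$\Omega(\lambda)\ge\sqrt k\,\Delta/10.\tag{9}$$

Now let $K=\{\theta:\sum_jj^{2\beta}\theta_j^2\le1\}$. Separating the first $k$ coordinates gives
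$$\Omega(\lambda)\le\frac k{4\lambda}+\Big(\sum_{j>k}j^{-2\beta}\Big)^{1/2}.$$
For $\beta>\frac12$, choose $k=\lceil\lambda^{2/(2\beta+1)}\rceil$. This bound then has the same order as (9) with $\Delta=k^{-\beta}$. Consequently
$$\alpha_n\asymp n^{-(2\beta-1)/(4\beta+2)}.$$

For $0<\beta\le\frac12$ the class is bounded, but $\sum_jj^{-2\beta}Z_j^2=\infty$ almost surely. Thus $\Omega$ is infinite, and no safe odds with finite constant total exist at any sample size. This is so even though $\theta$ can be estimated consistently, uniformly over $K$.

### 3.2 Linear and logarithmic utility compared

Let $\alpha_n^{\log}$ be the minimax Kullback–Leibler risk. It is the least log total against a client with logarithmic utility.

For closed convex $K\subset\mathbb R^d$, project the sample mean $\theta_0+\xi/\sqrt n$ onto $K$. The error $u$ satisfies $\sqrt n|u|^2\le\langle\xi,u\rangle$, and hence
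$$\tfrac12\sqrt n\,E|u|^2\le\Omega(\sqrt n/2)\le3\,\Omega(\sqrt n+\tfrac12).$$
The plug-in forecast has Kullback–Leibler risk $E|u|^2/2$. Therefore
$$\alpha_n\ge\tfrac13\sqrt n\;\alpha_n^{\log}.$$
A gap of order at least $\sqrt n$, which Judd saw in one example, is present in every such class.

### 3.3 Regular models with linear utility

We now allow an arbitrary outcome space and use Judd's Bayesian formulation. For a posterior $\mu$, let $s(\mu)$ be the least total of odds satisfying $\int\rho\,d\mu\le1$.

Let $K\subset\mathbb R^k$ be compact and convex, with interior point $\theta_0$. Call the model *regular at $\theta_0$* if the following hold.

- For each $y$, $p_\theta(y)$ is continuously differentiable in $\theta$, and $p_{\theta_0}(y)>0$.
- There is $g\in L^2(\nu)$ with $|\sqrt{p_\theta}-\sqrt{p_{\theta'}}|\le|\theta-\theta'|\,g$ for all $\theta\in K$ and all $\theta'$ near $\theta_0$.
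- The score $S(y)=\nabla_\theta\log p_{\theta_0}(y)$ has nonsingular covariance $\mathcal I$ when $Y\sim p_{\theta_0}$.

**Theorem 2.** *Let the model be regular at $\theta_0$, and let $\theta_n\to\theta_0$. Suppose that under the posteriors $\mu_n$, the vector $\sqrt n(\theta-\theta_n)$ converges to $N(0,\mathcal I^{-1})$ in law and with second moments. Then*
$$\sqrt n\,\big(s(\mu_n)-1\big)\longrightarrow c=k-\tfrac12W_2^2\big(\mathrm{law}(\mathcal I^{-1/2}S(Y)),\gamma\big).$$

The assumption on the posteriors is the usual Bernstein–von Mises behaviour. The constant is Fernique's functional of the normalised score; see Liu (2025) for that functional.

*Proof.* Put $\delta=n^{-1/2}$ and let $h\sim N(0,\mathcal I^{-1})$. Expanding the squared distance shows that $c$ is the maximum of $E\langle h,S(Y)\rangle$ over couplings.

*Lower bound.* Start with an optimal coupling $(h,Y)$. Adjoin $h_n\to h$ in $L^2$ such that $X_n=\theta_n+\delta h_n$ has law $\mu_n$. Since $p_{\theta_n}\to p_{\theta_0}$ in total variation, we can also adjoin $Y_n\sim p_{\theta_n}$ with $P(Y_n\ne Y)\to0$.

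For feasible odds, (1) gives $E[p_{X_n}(Y_n)/q(Y_n)]\le1$. Also $E[q(Y_n)/p_{\theta_n}(Y_n)]\le s$. By Cauchy–Schwarz,
$$\sqrt s\ge E\sqrt{\frac{p_{X_n}(Y_n)}{p_{\theta_n}(Y_n)}}.$$
Write the square root on the right as $1+\delta T_n$. Then $T_n\to\frac12\langle h,S(Y)\rangle$ in probability, and
$$|T_n|\le|h_n|\,\frac{g(Y_n)}{\sqrt{p_{\theta_n}(Y_n)}}.$$
The first factor converges in $L^2$ and the second is bounded in $L^2$. Thus $T_n$ is uniformly integrable, and $s(\mu_n)\ge1+c\delta+o(\delta)$.

*Upper bound.* Fix $\varepsilon>0$. Kantorovich duality with bounded continuous potentials (Villani, 2009, Theorem 5.10) gives functions $\psi$ and $\chi$ such that
$$\psi(v)+\chi(x)\ge\langle v,x\rangle,\qquad E\psi(h)+E\chi(S(Y))\le c+\varepsilon.$$
Each differs from $|\cdot|^2/2$ by a bounded continuous function. Moving a constant between them, we may assume $\psi(v)\ge|v|^2/2$. Define
$$q_n(y)=\max_{v:\ \theta_n+\delta v\in K}\frac{p_{\theta_n+\delta v}(y)}{1+\delta\psi(v)}.$$
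Against $q_n$, the posterior mean of $\rho$ is at most $1+\delta E\psi(h)+o(\delta)$.

Fix $y$. The function $p_\theta(y)$ is Lipschitz in $\theta$ and positive at $\theta_0$, while $\psi$ grows quadratically. Comparison with $v=0$ therefore shows that the maximisers $v_n$ stay bounded. Hence
$$\frac{q_n(y)-p_{\theta_n}(y)}\delta=p_{\theta_0}(y)\big(\langle v_n,S(y)\rangle-\psi(v_n)\big)+o(1)\le p_{\theta_0}(y)\chi(S(y))+o(1).$$
For large $n$ the left side is at most $2g(y)^2$, because
$$p_{\theta_n+\delta v}\le\big(\sqrt{p_{\theta_n}}+\delta|v|g\big)^2\le(p_{\theta_n}+2\delta g^2)(1+\delta|v|^2/2).$$
The reverse Fatou lemma gives $\int q_n\,d\nu\le1+\delta E\chi(S(Y))+o(\delta)$. Multiplying $q_n$ by the posterior mean of $\rho$ produces feasible odds with total at most $1+(c+\varepsilon)\delta+o(\delta)$. ∎

In particular $c\le k$, with equality exactly when the score is Gaussian.

### 3.4 The frequency model

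Suppose an event has occurred $x$ times in $n$ trials, the prior is uniform, and $x/n\to p\in(0,1)$. The beta posterior satisfies the hypothesis of Theorem 2.

The normalised score takes two values, which differ by $1/\sqrt{p(1-p)}$. The optimal coupling pairs the larger value with the upper Gaussian tail of probability $p$. Writing $\Phi$ for the normal distribution function, we obtain
$$s=1+\frac{\phi(\Phi^{-1}(p))}{\sqrt{np(1-p)}}+o(n^{-1/2}).$$
This proves the law that Judd observed numerically and supplies its constant.

## 4 Forecasting from indirect observations

In forecasting at a lead time, the data and the outcome measure different things. Suppose
$$D=A\theta+\xi,\qquad Y=B\theta+Z,$$
with known matrices $A,B$ and independent standard Gaussian noises. For example, $\theta\in\mathbb R^N$ may contain the initial state of a linear system together with its unknown model errors.

Let $K$ be compact, convex and symmetric about the origin, with nonempty interior. Let $\alpha$ be the infimum of $\log s$ over odds with constant total that are safe on $K$.

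Write $w(T)=E\sup_{x\in T}\langle Z,x\rangle$, and let $\|M\|_*$ be the sum of the singular values of $M$. Define
$$\Lambda=\min_M\Big\{\|M\|_*+w\big((B-MA)K\big)\Big\}.$$
The two terms measure the noise and the possible bias of the linear estimate $MD$.

Give $\mathbb R^N$ the norm $\|x\|_{K^\circ}=\sup_{\theta\in K}\langle x,\theta\rangle$. Let $\kappa\ge1$ be the norm of the projection $F\mapsto E[F(Z)Z^{\mathsf T}]Z$ on square-integrable functions with values in this space. For ellipsoids $\kappa=1$. Pisier's theorem gives $\kappa\le C\log(N+1)$ for every $K$, with $C$ universal (Pisier, 1989, Chapter 2).

**Theorem 3.** *For all such $A$, $B$ and $K$,*
$$\min\Big\{\frac\Lambda{80\kappa},\frac18\Big\}\le\alpha\le\Lambda.$$
*The upper bound is achieved by translating fixed odds by a linear estimate $MD$.*

Thus, whenever $\alpha<1/8$, such odds are optimal within a factor $O(\log(N+1))$. For estimation, linear rules are nearly optimal for a single functional (Donoho, 1994) and for certain special constraint sets (Juditsky and Nemirovski, 2018). Under squared error on $\ell_1$ balls, however, they can lose a power of the dimension (Donoho and Johnstone, 1994).

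### 4.1 Forecaster strategy

Let $\phi_{1+v}$ be the centred normal density with variance $1+v$, where $v>0$. In one dimension,
$$\sup_z\frac{\phi(z-x)}{\phi_{1+v}(z)}=\sqrt{1+v}\;e^{x^2/(2v)}.\tag{10}$$

Given $M$, put $P=(MM^{\mathsf T})^{1/2}$ and $T=(B-MA)K$. Let $g$ be the centred Gaussian density with covariance $\Sigma=I+P+P^2$. Quote
$$q(y\mid D)=e^{\operatorname{tr}P}\sup_{x\in T}g(y-MD-x).$$

Choosing $x=(B-MA)\theta$ shows that $\rho\le e^{-\operatorname{tr}P}\sup_z\phi(z+M\xi)/g(z)$. Work in an eigenbasis of $P$. By (10), an eigenvalue $\sigma$ contributes the factor
$$\sqrt{(1+\sigma+\sigma^2)(1+\sigma)}\le e^\sigma$$
to the expectation of this supremum. So the odds are safe.

By (3), their log total is at most $\operatorname{tr}P+w(\Sigma^{-1/2}T)$. Since $\Sigma\succeq I$, Jensen's inequality gives $w(\Sigma^{-1/2}T)\le w(T)$. This proves $\alpha\le\Lambda$.

### 4.2 Client strategy

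We use the trace duality of Figiel and Tomczak-Jaegermann (1979) to construct an unfavourable Gaussian prior. Assume $\Lambda>0$.

The function $R\mapsto w(RK)$ is a norm. Convex duality in the definition of $\Lambda$ gives a matrix $U$ with
$$\operatorname{tr}(BU)=\Lambda,\qquad\|AU\|_{\rm op}\le1,\qquad\operatorname{tr}(RU)\le w(RK)\ \text{ for all }R.$$

Suppose $E\|F(Z)\|_{K^\circ}^2\le1$, and put $R^{\mathsf T}=E[F(Z)Z^{\mathsf T}]$. Then
$$E\langle UZ,F(Z)\rangle=\operatorname{tr}(RU)\le E\|R^{\mathsf T}Z\|_{K^\circ}\le\kappa.$$
Hence $E\|UZ\|_K^2\le\kappa^2$, where $\|\cdot\|_K$ has unit ball $K$.

Multiply $U$ on the right by an orthogonal matrix so that $BU$ is positive semidefinite. This preserves $\|AU\|_{\rm op}$ and the law of $UZ$, and gives $\tau:=\operatorname{tr}(BU)\ge\Lambda$. Put
$$t=\min\{1/(20\kappa),\,1/(2\tau)\},\qquad x=t\tau,\qquad J=tAU.$$
For independent standard Gaussians $\zeta$ and $\xi$, let
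$$X=tU\zeta,\qquad D=J\zeta+\xi,\qquad G=(I+J^{\mathsf T}J)^{-1/2}(\zeta-J^{\mathsf T}\xi).$$
Then $G$ is standard Gaussian and independent of $D$. Moreover,
$$E\langle BX,G\rangle\ge x/\sqrt2,\qquad E|BX|^2\le x^2,\qquad E\langle BX,G\rangle^2\le3x^2.$$
The first inequality uses $\|J\|_{\rm op}\le1$. The last follows by diagonalising $BU$ and using $E\zeta_i^2G_i^2\le3$.

The event $\{X\in K\}$ has probability at least $1-t^2\kappa^2\ge399/400$. Condition on it. This does not alter the law of $D$ given $X$. The conditioned triple satisfies
$$E\langle BX,G\rangle\ge\Big(\frac1{\sqrt2}-\frac{\sqrt3}{20}\Big)x,\qquad V\le\frac{400}{399}x^2,\qquad H\le\log\frac{400}{399}.$$
For the bound on $H$, note that the new law of $(G,D)$ has density at most $400/399$ with respect to the original product law, and use the chain rule.

The lemma, with $m_0=0$, gives $\alpha\ge0.54x-0.51x^2$. Since $x\le\frac12$, this is at least $x/4$, which proves Theorem 3. ∎

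## 5 Forecasting with an untrusted model

Return to $n$ direct observations in $\mathbb R^d$ with standard Gaussian noise. A model, fitted if necessary to separate data, predicts the mean $\theta_0$. It may be wrong by any amount, so we require safety on all of $\mathbb R^d$.

The total should now respond to the evidence about the model. We allow it to depend on the data and measure it by
$$\mathcal E(\theta)=\big(E_\theta(\log s)^2\big)^{1/2}.$$
Put
$$\Gamma(\Delta)=\sqrt d\,\Delta+\frac{d^{3/4}}{\sqrt n}+\frac d{n^{2/3}}.$$

**Theorem 4.** *There are universal constants $c,C>0$ such that the following hold for $n\ge2$.*

*(a) There are odds, safe on $\mathbb R^d$, with $\mathcal E(\theta)\le C\,\Gamma(|\theta-\theta_0|)$ for every $\theta$.*

*(b) For all odds safe on $\mathbb R^d$ and all $0\le\Delta\le\sqrt{d/n}$,*
$$\sup_{|\theta-\theta_0|\le\Delta}\mathcal E(\theta)\ge c\,\Gamma(\Delta).$$

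The first term of $\Gamma$ pays for actual model error. The other two pay for errors that the data cannot rule out. At $\Delta=\sqrt{d/n}$ the cost already has order $d/\sqrt n$, which Theorem 1 achieves with no model. The proof adapts the risk estimation and testing arguments used for honest confidence balls (Li, 1989; Robins and van der Vaart, 2006). We take $\theta_0=0$.

### 5.1 Forecaster strategy

Write $\Delta=|\theta|$ and $m=\lfloor n/2\rfloor$. From two disjoint samples of size $m$, with means $\bar Y_1$ and $\bar Y_2$, form $T_i=|\bar Y_i|^2-d/m$. Each has mean $\Delta^2$ and variance $2d/m^2+4\Delta^2/m$. Define
$$v=\sqrt{\frac{T_1^++\sqrt d/m}{d}}+2m^{-2/3},\qquad\log s=\frac{dv}2+\frac{T_2^+}v+\frac d{(mv)^2}.$$
Quote $s$ times the density of $N(0,(1+v)I)$.

By (10),
$$\rho\le\exp\Big(\frac{\Delta^2}{2v}-\frac{T_2}v-\frac d{(mv)^2}\Big).$$
For $0<a\le m/2$,
$$Ee^{-aT_2}=e^{ad/m}\Big(1+\frac{2a}m\Big)^{-d/2}\exp\Big(-\frac{a\Delta^2}{1+2a/m}\Big)\le\exp\Big(\frac{da^2}{m^2}-\frac{a\Delta^2}2\Big).$$
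Condition on the first sample and take $a=1/v$. This proves safety.

To bound the total, put $R^2=\Delta^2+\sqrt d/m$. Then $\|T_i\|_{L^2}\le3R^2$, so
$$\|dv\|_{L^2}\le2\sqrt d\,R+2dm^{-2/3}.$$

We also have $E[1/(dv^2)]\le52/R^2$. If $\Delta^2\le\sqrt d/m$, this follows from $dv^2\ge\sqrt d/m$. Otherwise Chebyshev's inequality gives
$$P(T_1<\Delta^2/2)\le\frac{24\sqrt d}{m\Delta^2},$$
and hence $E[1/(dv^2)]\le26/\Delta^2\le52/R^2$.

By independence, $\|T_2^+/v\|_{L^2}\le3\sqrt{52d}\,R$. Finally, $d/(mv)^2\le dm^{-2/3}/4$. Adding the three bounds proves (a).

### 5.2 Client strategy

The lower bound of Section 2.2 applies to $E\log s$ when the total is random. Apply it to the ball of radius $\Delta$ and use (9). This gives $\sup\mathcal E\ge\sqrt d\,\Delta/10$.

For the other two terms, take the prior $N(0,\varepsilon I/n)$ with $0<\varepsilon\le\frac12$. The right side of (5) is then at least $0.4\,d\sqrt{\varepsilon/n}$. Let $Q$ be the marginal law of the data, and $P_0$ their law at $\theta=0$. The likelihood ratio depends only on the sample mean, and direct calculation gives
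$$E_{P_0}\Big(\frac{dQ}{dP_0}\Big)^2=(1-\varepsilon^2)^{-d/2},\qquad\mathrm{KL}(P_0\|Q)\le\frac{d\varepsilon^2}4.$$

First use (5) with $D\sim Q$. Safety and Cauchy–Schwarz give
$$0.4\,d\sqrt{\varepsilon/n}\le E_Q\log s\le(1-\varepsilon^2)^{-d/4}\,\mathcal E(0).$$
Taking $\varepsilon=1/(2\sqrt d)$ shows that $\mathcal E(0)\ge c\,d^{3/4}/\sqrt n$.

Next use (5) with $D\sim P_0$, still drawing $X$ from the posterior. The divergence of this joint law from the previous one is $\mathrm{KL}(P_0\|Q)$. Under the previous law $E\rho\le1$. The variational inequality for relative entropy therefore gives $E\log\rho\le\mathrm{KL}(P_0\|Q)$. Hence
$$\mathcal E(0)\ge0.4\,d\sqrt{\varepsilon/n}-d\varepsilon^2/4.$$
Taking $\varepsilon=n^{-1/3}/2$ gives $\mathcal E(0)\ge c\,d/n^{2/3}$. The three lower bounds together prove (b). ∎

## 6 Summary and discussion

For repeated observations in Gaussian noise, the least excess against a client with linear utility is determined, up to constants, by the offset Gaussian complexity of the model class. No smoothness, convexity or finite dimension is needed. One explicit rule achieves this order for every class.

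The results give a precise form to Judd's distinction between uncertainty within a model class and uncertainty about the class. With $d$ stations and no model, the excess is small only when $n\gg d^2$. With a trusted class it is governed by $\Omega$, whatever the number of stations. A model that is exactly right but untrusted still needs $n\gg d^{3/2}$, in the sense of Theorem 4.

As in Judd's optimisation, safety here concerns the expected return on a forced bet. It is not an almost sure guarantee in repeated play. We have not characterised arbitrary classes of non-Gaussian distributions. Theorem 2 shows that such a characterisation must take account of the distribution of the score as well as the Fisher information. Nonlinear dynamics are outside the scope of Theorem 3.
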